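\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\tX}{\tilde{\mathcal{X}}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\Ltwo}{\mathcal{L}^2}
\newcommand{\Lz}{\mathcal{L}^2_{0,1}}
\newcommand{\vara}{\mathrm{var}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A sharp asymptotic Peskun ordering and its application\\ to lifted samplers at all temperatures}
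\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gagnon and Maire showed that a Peskun ordering survives, in a limit, when two kernels on a finite state-space are ordered only on a set of high probability. Their sufficient condition involves a moment of the test function and four spectral gaps. We find the exact condition. Let $\varepsilon$ be the mass outside the set and $\lambda$ the spectral gap of the dominating kernel. The ordering holds asymptotically, on any state-space, if events of probability $\varepsilon/\lambda$ contribute $o(\lambda)$ to the variance of the standardized test function. For any prescribed finitely supported laws of the test function, no weaker condition is sufficient, even when all four gaps are controlled. The result follows from a non-asymptotic inequality whose remainder is optimal, including its leading constant. We also give a version that needs no spectral gap. As an application, we prove that the locally-balanced lifted sampler asymptotically dominates its Metropolis--Hastings counterpart for lattice Ising models, at every temperature and in every bounded external field.
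\end{abstract}

\noindent\textbf{Keywords:} asymptotic variance; Dirichlet form; Ising model; Markov chain Monte Carlo methods; Poisson equation; weak Poincar\'e inequality.

\section{Introduction}\label{sec:intro}

\subsection{Peskun orderings: context and the existing asymptotic version}\label{sec:context}

Suppose that two Markov kernels $P_1$ and $P_2$ are reversible with respect to a distribution $\pi$ on a space $\X$, and that one of them must be chosen to estimate an expectation $\pi f$. The usual criterion is the asymptotic variance
\[
\vara(f,P):=\lim_{N\to\infty}\frac1N\Var\Big[\sum_{k=1}^N f(\mathbf X_k)\Big],
\]
where $\{\mathbf X_k\}$ is the stationary chain with kernel $P$. We take $f$ in $\Lz(\pi)$, the set of functions with mean $0$ and variance $1$, and write $\|\cdot\|_p$ for the norm of $\mathcal L^p(\pi)$.

If $P_1\ge P_2$ off the diagonal, then $\vara(f,P_1)\le\vara(f,P_2)$. This is due to \citet{peskun} for finite spaces and to \citet{tierney} in general. If only $P_1\ge\omega P_2$ off the diagonal, then $\vara(f,P_1)+1\le(\vara(f,P_2)+1)/\omega$ \citep{cps,alv}. In applications, the best available $\omega$ is often dictated by states that the chains almost never visit. \citet{gm} proposed to ignore such states. They let all objects depend on a parameter $n$ and require an ordering only on a \emph{control subset} $\tX_n\subset\X_n$.

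\begin{Assumption}[Ordering on a control subset]\label{ass:order}
For all $\bx\in\tX_n$ and all measurable $A\subset\tX_n\setminus\{\bx\}$, we have $P_{1,n}(\bx,A)\ge\omega_nP_{2,n}(\bx,A)$, where $\omega_n\in(0,1]$ and $\omega_n\to\overline\omega>0$.
\end{Assumption}

Their theorem uses two more objects. The \emph{interior} $\tX_n^\circ$ consists of the states of $\tX_n$ from which $\tX_n$ cannot be left in one step; it is assumed to be the same for both kernels. The \emph{restricted kernel} $\tilde P_{i,n}$ is obtained from $P_{i,n}$ by rejecting all moves out of $\tX_n$. Let $\underline\lambda_n$ be the smallest of the right spectral gaps of $P_{1,n}$, $P_{2,n}$, $\tilde P_{1,n}$ and $\tilde P_{2,n}$.

\begin{Theorem}[\citealp{gm}]\label{thm:gm}
Let the spaces be finite, let the kernels be irreducible and aperiodic, and let Assumption~\ref{ass:order} hold. Let $f_n\in\Lz(\pi_n)$, $p>2$, $\bar\delta:=1-2/p$ and $\gamma\in(0,\bar\delta)$. If
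\begin{equation}\label{eq:gm}
\|f_n\|_p^2=o\big((1-\pi_n(\tX_n^\circ))^{-\gamma}\big)\qquad\text{and}\qquad 1-\pi_n(\tX_n^\circ)=o\big(\underline\lambda_n^{3/(\bar\delta-\gamma)}\big),
\end{equation}
then
\begin{equation}\label{eq:order}
\limsup_{n\to\infty}\frac{\vara(f_n,P_{1,n})+1}{\vara(f_n,P_{2,n})+1}\le\frac1{\overline\omega}.
\end{equation}
\end{Theorem}

We have written the conclusion in an equivalent form.\footnote{Put $v_i=\vara(f_n,P_{i,n})$ and $a=1/(\overline\omega-\epsilon)$. The original conclusion is that, for each $\epsilon\in(0,\overline\omega)$, eventually $v_1+1\le av_2+(a+1/\overline\omega+\epsilon)/2$. The right-hand side lies between $(v_2+1)(a+1/\overline\omega)/2$ and $(v_2+1)(a+\epsilon/2)$.} We have also squared the norm in \eqref{eq:gm}. The square is absent from the statement in the arXiv version, but the proof there needs it, and Section~\ref{sec:necessity} shows that it cannot be omitted.

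To our knowledge, Theorem~\ref{thm:gm} is the best result of its kind. Two other works are close to ours. \citet[Theorem~17]{av} bound a difference of asymptotic variances by a difference of Dirichlet forms, evaluated at a solution of the Poisson equation. \citet[Section~3]{alpw} compare Dirichlet forms up to a remainder and deduce convergence rates; they mention not having found an elegant counterpart for asymptotic variances.

\subsection{Our proposal: a necessary and sufficient condition}

\citet{gm} suspected that their assumptions were not optimal, and asked whether uniform ergodicity could be relaxed on general spaces. We answer both questions. For $t\ge0$, let
\begin{equation}\label{eq:T}
T_f(t):=\sup\{\pi(af^2):\ a:\X\to[0,1],\ \pi a\le t\}.
\end{equation}
This is the share of the variance of $f$ that comes from its most extreme values, up to probability $t$. It depends only on the law of $f$. Let $\lambda_n$ be the right spectral gap of $P_{1,n}$. We prove that, on arbitrary state-spaces, \eqref{eq:gm} can be replaced by
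\begin{equation}\label{eq:cond}
\frac1{\lambda_n}\,T_{f_n}\!\left(\frac{1-\pi_n(\tX_n)}{\lambda_n}\right)\longrightarrow0,
\end{equation}
and that this condition cannot be weakened. The interior, the moment of order $p$ and three of the four spectral gaps are thus not needed.

The rates improve as well. When $\|f_n\|_p$ is bounded, it suffices that the exceptional mass be negligible compared with the gap raised to the following power.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $2<p<\infty$ & $p=4$ & $p=\infty$\\
\hline
Theorem~\ref{thm:gm} & any power $>3p/(p-2)$ & $>6$ & $>3$\\
This paper (optimal) & $(2p-2)/(p-2)$ & $3$ & $2$\\
\hline
\end{tabular}
\end{center}

\subsection{Lifted samplers: the motivating application}

A lifted sampler keeps moving in one direction until it meets a rejection. It has smaller asymptotic variances than the reversible sampler that redraws the direction at each step \citep{al}. In general, however, that reversible sampler is not the Metropolis--Hastings (MH) algorithm one would otherwise run. \citet{gm2} prove that $\vara+1$ is at most twice as large for the lifted sampler as for MH, and that their bound is optimal in general.

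For locally-balanced samplers and an Ising model with independent spins and a balanced field, \citet{gm} lower the factor $2$ to a constant larger than $3/2$. Their argument is conditional on bounds for the restricted gaps, which they support numerically. They study interacting spins by simulation only. Because our ordering does not involve restricted kernels, we can prove that the factor is $1+o(1)$ for interacting spins on a lattice, at any temperature and in any bounded field.

\subsection{Organization of the paper}

Section~\ref{sec:main} presents the ordering and Section~\ref{sec:optimal} its optimality. Section~\ref{sec:ising} treats the Ising model, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\section{A sharp version of the asymptotic Peskun ordering}\label{sec:main}

We first explain where \eqref{eq:cond} comes from. Suppose that two kernels differ only through transitions that involve a set of mass $\varepsilon$. Their stationary flows then differ by order $\varepsilon$ at most. A spectral gap $\lambda$ forces a flow of order at least $\lambda m$ out of every set of mass $m\le1/2$. The discrepancy should therefore matter only for sets of mass up to about $\varepsilon/\lambda$. The chain may stay in such a set for $1/\lambda$ steps, which can add about $T_f(\varepsilon/\lambda)/\lambda$ to the asymptotic variance.

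We now fix notation. The space $\X$ is any measurable space with measurable singletons, and $\ip{\cdot}{\cdot}$ is the inner product of $\Ltwo(\pi)$. The Dirichlet form of the $\pi$-reversible kernel $P_i$ is
\[
\D_i(h):=\ip{h}{(I-P_i)h}=\frac12\int\pi(\dd\bx)P_i(\bx,\dd\by)\,(h(\bx)-h(\by))^2 .
\]
The right spectral gap of $P_1$ is $\lambda:=\inf\{\D_1(h):h\in\Lz(\pi)\}\le2$. For $f\in\Lz(\pi)$, the spectral representation of the asymptotic variance \citep{kv} gives the classical formula
\begin{equation}\label{eq:V}
V_i:=\frac{\vara(f,P_i)+1}{2}=\sup_{h\in\Ltwo(\pi)}\{2\ip fh-\D_i(h)\}\in[1/2,\infty].
\end{equation}

Given $\omega>0$, we define the \emph{defect} $\eta$ of the ordering and, when $\lambda>0$, the parameter $\theta$:
\begin{equation}\label{eq:theta}
\eta:=\sup_{0\le h\le1}\{\omega\D_2(h)-\D_1(h)\}\ge0,\qquad\theta:=\frac1\lambda T_f\Big(\frac\eta\lambda\Big).
\end{equation}
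The defect is the best remainder in a comparison inequality of the type used by \citet{alpw}. Suppose that $P_1\ge\omega P_2$ off the diagonal of $\tX^2$, with $\omega\le1$. Only pairs outside $\tX^2$ can then contribute positively to $\omega\D_2(h)-\D_1(h)$. These pairs have mass at most $2(1-\pi(\tX))$ under $\pi(\dd\bx)P_2(\bx,\dd\by)$, so
\begin{equation}\label{eq:defect}
\eta\le1-\pi(\tX).
\end{equation}
We add a subscript $n$ to these quantities when considering sequences.

\begin{Theorem}[A sharp asymptotic Peskun ordering]\label{thm:asym}
Let $\omega_n\to\overline\omega>0$, $\lambda_n>0$ and $f_n\in\Lz(\pi_n)$. If $\theta_n\to0$, then \eqref{eq:order} holds. This is the case in each of the following situations:
\begin{itemize}
\item[(i)] Assumption~\ref{ass:order} and \eqref{eq:cond} hold;
\item[(ii)] $\inf_n\lambda_n>0$, $\eta_n\to0$, and the variables $f_n^2$ are uniformly integrable;
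\item[(iii)] $\|f_n\|_p^2\,\eta_n^{1-2/p}=o\big(\lambda_n^{2-2/p}\big)$ for some $p\in(2,\infty]$.
\end{itemize}
\end{Theorem}

Theorem~\ref{thm:gm} is contained in (iii). Indeed, \eqref{eq:gm} and \eqref{eq:defect} give $\|f_n\|_p^2\eta_n^{1-2/p}=o(\underline\lambda_n^3)$, and $\underline\lambda_n\le\lambda_n\le2$. Theorem~\ref{thm:asym} in turn comes from an inequality for a single pair of kernels. Define $\Phi(0):=0$ and
\[
\Phi(t):=\frac t2\left(10+\log\Big(1+\frac1{2t}\Big)\right)^2,\qquad t>0 .
\]
This function is continuous and increasing.

\begin{Theorem}[A non-asymptotic ordering]\label{thm:main}
Let $P_1$ and $P_2$ be $\pi$-reversible, with $\lambda>0$. For all $\omega>0$ and $f\in\Lz(\pi)$,
\begin{equation}\label{eq:main}
(1-\Phi(\theta))\,\big(\vara(f,P_1)+1\big)\le\frac{\vara(f,P_2)+1}{\omega}.
\end{equation}
\end{Theorem}

When $\eta=0$, this is the classical ordering with factor $\omega$. Nothing beyond reversibility is asked of $P_2$. The proof does not compare trajectories, as that of Theorem~\ref{thm:gm} does. Following \citet{av}, we use the solution of the Poisson equation for $P_1$ as a test function for $P_2$. We truncate it first, which bounds the effect of the defect, and the work is to control the part that is cut off.

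Some assumption on $P_1$ is unavoidable. Multiplying the probabilities of its moves between $\tX$ and $\X\setminus\tX$ by a small constant preserves the ordering on $\tX$. By \eqref{eq:V}, it also makes $V_1$ arbitrarily large whenever $\pi(f\ind_{\tX})\ne0$. The spectral gap can nevertheless be replaced by a weak Poincar\'e inequality \citep{rw,alpw}, which allows for subgeometric chains.

\begin{Theorem}[An ordering without a spectral gap]\label{thm:wpi}
Let $P_1$ and $P_2$ be $\pi$-reversible. Suppose that, for some $\beta:(0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:wpi}
\Var_\pi(h)\le s\,\D_1(h)+\beta(s)\qquad\text{for all $s>0$ and all $h:\X\to[0,1]$}.
\end{equation}
For $f\in\Lz(\pi)$ and $u>0$, put
\[
m(u):=2\inf_{s>0}\{su+\beta(s)\},\qquad F(u):=\sup\{\pi(|f|\ind_A):\pi(A)\le m(u)\}.
\]
If $\eta>0$, then
\begin{equation}\label{eq:wpibound}
V_1\le\frac{V_2}\omega+2\int_0^\eta\frac{F(u)^2}{u^2}\,\dd u+4\eta\left(\int_\eta^\infty\frac{F(u)}{u^2}\,\dd u\right)^2 .
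\end{equation}
In particular, let $\beta(s)=(\ell s)^{-\alpha}$ with $\ell,\alpha>0$, and let $p\in(2,\infty]$ satisfy $\zeta:=(1-1/p)\alpha/(1+\alpha)>1/2$. Then
\begin{equation}\label{eq:poly}
V_1\le\frac{V_2}\omega+\left(\frac{32}{2\zeta-1}+\frac{64}{(1-\zeta)^2}\right)\frac{\|f\|_p^2\,\eta^{2\zeta-1}}{\ell^{2\zeta}} .
\end{equation}
\end{Theorem}

Since $V_2\ge1/2$, the ordering \eqref{eq:order} holds whenever these remainders vanish and $\omega_n\to\overline\omega>0$. As $\alpha\to\infty$, the exponents in \eqref{eq:poly} tend to those of Theorem~\ref{thm:asym}(iii).

\section{Optimality of the ordering}\label{sec:optimal}

\subsection{Necessity of the condition}\label{sec:necessity}

Suppose that we know the law of $f_n$, an upper bound on the exceptional mass and a lower bound on the spectral gaps. The next theorem says exactly when this information guarantees the ordering. We write $T_\mu$ for $T_f$ when $f$ has law $\mu$.

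\begin{Theorem}[The exact threshold]\label{thm:iff}
Fix $\overline\omega\in(0,1]$, numbers $\varepsilon_n\in(0,1]$ and $\ell_n\in(0,\overline\omega/128]$, and finitely supported laws $\mu_n$ with mean $0$ and variance $1$. Consider sequences $(\pi_n,P_{1,n},P_{2,n},\tX_n,f_n)$ that satisfy Assumption~\ref{ass:order} and in which $f_n$ has law $\mu_n$. The following are equivalent.
\begin{itemize}
\item[(a)] $\ell_n^{-1}T_{\mu_n}(\varepsilon_n/\ell_n)\to0$.
\item[(b)] The ordering \eqref{eq:order} holds for all such sequences with $1-\pi_n(\tX_n)\le\varepsilon_n$ and $\lambda_n\ge\ell_n$.
\item[(c)] The ordering \eqref{eq:order} holds for all such sequences on finite spaces, with irreducible aperiodic kernels sharing the same interior, $1-\pi_n(\tX_n^\circ)\le\varepsilon_n$ and $\underline\lambda_n\ge\ell_n$.
\end{itemize}
\end{Theorem}

The equivalence of (b) and (c) shows that controlling the interior and the three other gaps does not move the threshold.

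The exponent $(2p-2)/(p-2)$ is also optimal. Take $\varepsilon_n=\ell_n^{(2p-2)/(p-2)}$ and $t_n=\varepsilon_n/\ell_n$. Let $\mu_n$ be symmetric, with total mass $t_n$ at $\pm t_n^{-1/p}$ and the rest at $\pm v_n$, where $v_n\le1$ is chosen to give variance $1$. Then $\|f_n\|_p\le2$, but $\ell_n^{-1}T_{\mu_n}(t_n)=1$, so (c) fails.

Finally, the square in \eqref{eq:gm} is needed. Take $\overline\omega=1$, $\ell_n=1/128$ and $\varepsilon_n=1/n$. Let $\mu_n$ put mass $1/(2n)$ at each of $\pm\sqrt n$ and the rest at $0$. Then (a) fails, so some sequence as in (c) violates \eqref{eq:order}. This sequence has $\|f_n\|_p=n^{\bar\delta/2}$. It therefore satisfies \eqref{eq:gm} without the square, for every $\gamma\in(\bar\delta/2,\bar\delta)$.

\subsection{Optimality of the remainder}

The heuristic in Section~\ref{sec:main} suggests a relative error of order $\theta$, whereas $\Phi(\theta)$ contains a squared logarithm. This factor cannot be removed. Let $\Phi^*(t)$ be the supremum of $1-V_2/(\omega V_1)$ over all $(\pi,P_1,P_2,\omega,f)$ as in Theorem~\ref{thm:main} with $\theta\le t$. It is the smallest non-decreasing function that can replace $\Phi$ in \eqref{eq:main}.

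\begin{Theorem}[The optimal remainder]\label{thm:rate}
As $t\downarrow0$,
\[
\Phi^*(t)\sim\Phi(t)\sim\tfrac12\,t\log^2(1/t).
\]
The lower bound is achieved with finite spaces, $\omega=1$ and functions with values $\pm1$.
\end{Theorem}

\section{Simulation of Ising models at all temperatures: A case study}\label{sec:ising}

Consider the distribution on $\{-1,+1\}^n$ given by
\[
\pi(\bx)\propto\exp\Big(\sum_i\alpha_ix_i+\sum_{i<j}\kappa_{ij}x_ix_j\Big).
\]
We leave the dependence on $n$ implicit. The couplings may have either sign.

\begin{Assumption}[Bounded interactions]\label{ass:ising}
There are constants $A$ and $\Delta$ such that $|\alpha_i|\le A$, $|\kappa_{ij}|\le A$, and each site has a non-zero coupling with at most $\Delta$ other sites.
\end{Assumption}

Put $\xi:=\max_k\sum_{i\le k<j}|\kappa_{ij}|$. For nearest-neighbour couplings on a cube of $\mathbb Z^d$ with $n$ sites, numbered lexicographically, $\xi\le dAn^{1-1/d}$.

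Let $\N_\nu(\bx)$, $\nu\in\{-1,+1\}$, be the set of states obtained from $\bx$ by changing one spin from $-\nu$ to $\nu$. Fix a positive continuous function $G$ on $(0,\infty)$ with $G(t)=tG(1/t)$. For states differing in one spin, put $w(\bx,\by):=G(\pi(\by)/\pi(\bx))$, and let
\[
c_\nu(\bx):=\sum_{\by\in\N_\nu(\bx)}w(\bx,\by),\qquad c:=c_{-1}+c_{+1}.
\]
The quantity $\pi(\bx)w(\bx,\by)$ is symmetric in $\bx$ and $\by$. Under Assumption~\ref{ass:ising}, $0<w_0\le w\le w_1$ for constants that depend only on $A$, $\Delta$ and $G$. For $\by\in\N_\nu(\bx)$, define
\begin{equation}\label{eq:kernels}
P_\MH(\bx,\by):=\frac{w(\bx,\by)}{\max\{c(\bx),c(\by)\}},\qquad K_\nu(\bx,\by):=\frac{w(\bx,\by)}{\max\{c_\nu(\bx),c_{-\nu}(\by)\}},
\end{equation}
and $P_\rev(\bx,\by):=K_\nu(\bx,\by)/2$. Both $P_\MH$ and $P_\rev$ put their remaining mass on the diagonal, and both are $\pi$-reversible.

The kernel $P_\MH$ is the locally-balanced sampler of \citet{zanella}. The lifted kernel $P_\lift$ moves from $(\bx,\nu)$ to $(\by,\nu)$ with probability $K_\nu(\bx,\by)$, and to $(\bx,-\nu)$ with the remaining probability. It is Algorithm~1 of \citet{gm}; see also \citet{pg}. It leaves invariant the product of $\pi$ and the uniform law on $\{-1,+1\}$. We regard functions of $\bx$ as functions of $(\bx,\nu)$.

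\citet{gm} observed that $P_\rev$ and $P_\MH$ are close where $c_{+1}$ and $c_{-1}$ are close. Our first proposition shows that this happens with overwhelming probability, whatever the temperature and the field. The reason is that $c_{+1}-c_{-1}$ is half the drift of the magnetisation under the reversible rates $w$, so the exchangeable-pair method of \citet{chatterjee} applies.

\begin{Proposition}\label{prop:conc}
Under Assumption~\ref{ass:ising}, for all $r>0$,
\[
\pi\big(|c_{+1}-c_{-1}|>r\big)\le2\exp\left(-\frac{r^2}{(\Delta+2)w_1^2\,n}\right).
\]
\end{Proposition}

With exponential concentration, a crude bound on the spectral gap is enough. The following one comes from the standard canonical-path argument \citep[see][]{bkmp}.

\begin{Proposition}\label{prop:gap}
Under Assumption~\ref{ass:ising}, the right spectral gap of $P_\rev$ is at least $w_0e^{-4\xi}/(2w_1n^2)$.
\end{Proposition}

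The paths used for this bound may leave the control subset, so they give no information on restricted kernels. Theorem~\ref{thm:main} does not require any, and yields the following comparison.

\begin{Theorem}\label{thm:ising}
Let Assumption~\ref{ass:ising} hold and let $p\in(2,\infty]$. There is a constant $C$, depending only on $A$, $\Delta$, $G$ and $p$, such that for all $n\ge2$ and all $f\in\Lz(\pi)$,
\[
\vara(f,P_\lift)+1\le\left(1+C\sqrt{\frac{\xi+\log n+\log\|f\|_p}{n}}\right)\big(\vara(f,P_\MH)+1\big).
\]
\end{Theorem}

On cubes of $\mathbb Z^d$, the lifted sampler thus asymptotically dominates MH for all functions with $\|f_n\|_p=e^{o(n)}$. The standardized magnetisation is one of them. Conditioning on all spins but one shows that the variance of $\sum_ix_i$ is bounded away from zero, so $\|f_n\|_\infty=O(n)$. For this function the factor is $1+O(n^{-1/4})$ on the square lattice, and $1+O(\sqrt{(\log n)/n})$ for independent spins.

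The models simulated in Appendix~A of \citet{gm} satisfy Assumption~\ref{ass:ising}. Those experiments favour MH when the field is strong and the lattice is fixed. Theorem~\ref{thm:ising} shows that, for a fixed field strength, such an advantage cannot persist as the lattice grows.

\section{Discussion}\label{sec:discussion}

A single number, $\theta$, determines whether an approximate ordering of two kernels guarantees an approximate ordering of their asymptotic variances. The worst relative error is asymptotically $\frac12\theta\log^2(1/\theta)$. To bound $\theta$, one needs a bound on the exceptional mass, one spectral gap and some control of the tails of $f$.

Our optimality statements concern the worst case. A particular pair of kernels may be ordered even though $\theta$ is large. We have not tried to optimize the constant $128$ in Theorem~\ref{thm:iff}, and we do not claim that Theorem~\ref{thm:wpi} is sharp for every $\beta$.

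Two questions remain on the side of lifted samplers. Theorem~\ref{thm:ising} gives a factor $1+o(1)$ only when $\xi=o(n)$, which excludes expander graphs with couplings of constant size. It also shows only that nothing is lost asymptotically by lifting. Quantifying the gain requires a different argument, since the comparison with $P_\rev$ discards the effect of persistent motion.

\appendix

\section{Proofs of theoretical results and useful lemmas}\label{sec:proofs}

We begin with four lemmas and then prove the results in their order of appearance. The first lemma is a well-known formula \citep{ru}.

\begin{Lemma}\label{lem:T}
For $f\in\Lz(\pi)$ and $t\ge0$,
\[
T_f(t)=\inf_{b>0}\big\{tb^2+\pi\big((f^2-b^2)_+\big)\big\},
\]
and the supremum in \eqref{eq:T} is attained at a function of $f$. Moreover, $T_f(t)\le\|f\|_p^2\,t^{1-2/p}$ for $p\in(2,\infty]$.
\end{Lemma}

\begin{proof}
For $0\le a\le1$ we have $af^2\le ab^2+(f^2-b^2)_+$, which gives one inequality. If $0<t<1$, choose $b\ge0$ with $\pi(|f|>b)\le t\le\pi(|f|\ge b)$. Take $a=\ind_{|f|>b}+a_0\ind_{|f|=b}$, with $a_0\in[0,1]$ such that $\pi a=t$. This gives equality; if $b=0$, use continuity in $b$. If $t=0$, take $a=0$ and $b\to\infty$. If $t\ge1$, take $a=1$ and $b\to0$. The last claim is H\"older's inequality.
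\end{proof}

The next two lemmas serve for both Theorem~\ref{thm:main} and Theorem~\ref{thm:wpi}. Fix $\epsilon\ge0$ with $\lambda+\epsilon>0$ and put
\[
\D(h,h'):=\ip{h}{(I-P_1)h'}+\epsilon\,\Cov_\pi(h,h')=\frac12\int Q(\dd\bx,\dd\by)\,(h(\bx)-h(\by))(h'(\bx)-h'(\by)),
\]
where $Q(\dd\bx,\dd\by):=\pi(\dd\bx)\{P_1(\bx,\dd\by)+\epsilon\pi(\dd\by)\}$. Write $\D(h)=\D(h,h)$. The operator $(1+\epsilon)I-P_1$ is invertible on centred functions. There is thus $g\in\Ltwo(\pi)$ with
\begin{equation}\label{eq:poisson}
\D(g,h)=\ip fh\qquad\text{for all }h\in\Ltwo(\pi).
\end{equation}
Any constant may be added to $g$. Put $V:=\ip fg=\D(g)$. Then
\begin{equation}\label{eq:square}
2\ip fh-\D(h)=V-\D(g-h).
\end{equation}
Hence $V$ is the supremum over $h$ of the left-hand side. In particular, $V=V_1$ if $\epsilon=0$. In general, exchanging two suprema shows that $V\uparrow V_1$ as $\epsilon\downarrow0$.

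\begin{Lemma}\label{lem:chain}
Let $J(s):=\ip f{\ind_{g>s}}$. Then $0\le J\le1$, and for every Lipschitz function $\phi:\mathbb R\to\mathbb R$,
\[
\ip f{\phi(g)}=\int\phi'(s)J(s)\,\dd s,\qquad\D(\phi(g))\le\int\phi'(s)^2J(s)\,\dd s .
\]
\end{Lemma}

\begin{proof}
We have $J(s)\le\|f\|_1\le1$. By \eqref{eq:poisson}, $J(s)=\D(g,\ind_{g>s})$, which is the integral of a non-negative function. Next,
\[
\phi(g)-\phi(0)=\int\phi'(s)(\ind_{g>s}-\ind_{0>s})\,\dd s.
\]
The identity follows from Fubini's theorem, because $\pi|fg|<\infty$ and $\pi f=0$. Now let $\psi(s):=\int_0^s(\phi')^2$. The Cauchy--Schwarz inequality gives $(\phi(s)-\phi(t))^2\le(s-t)(\psi(s)-\psi(t))$. Therefore $\D(\phi(g))\le\D(g,\psi(g))=\ip f{\psi(g)}$, and we apply the identity to $\psi$.
\end{proof}

\begin{Lemma}\label{lem:trunc}
For every $M\ge0$,
\[
V\le\frac{V_2}\omega+\int_{|s|>M}J(s)\,\dd s+4\eta M^2 .
\]
\end{Lemma}

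\begin{proof}
Let $h:=\max\{-M,\min\{g,M\}\}$. It takes values in an interval of length $2M$, so \eqref{eq:theta} gives $\omega\D_2(h)\le\D(h)+4\eta M^2$. Use $\omega h$ as a test function in \eqref{eq:V}, and then apply \eqref{eq:square}:
\[
\frac{V_2}\omega\ge2\ip fh-\omega\D_2(h)\ge V-\D(g-h)-4\eta M^2 .
\]
Finally, $g-h=\phi(g)$ with $\phi'(s)=\ind_{|s|>M}$, and Lemma~\ref{lem:chain} bounds $\D(g-h)$.
\end{proof}

The next lemma is the main step. Its test function is inspired by the exponential ones that yield concentration from a Poincar\'e inequality \citep{as,bl}. We use a hyperbolic sine, which produces an error proportional to $V_1$. We continue it linearly beyond the truncation level, so that $f$ may be unbounded.

\begin{Lemma}\label{lem:key}
If $\lambda>0$, then for every $z>0$,
\[
\left(1-\frac{2(1+z)}{\cosh^2z}\right)V_1\le\frac{V_2}\omega+(1+z)^2\theta .
\]
\end{Lemma}

\begin{proof}
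Take $\epsilon=0$, fix $b>0$, and set
\[
M:=\frac{b(1+z)}{2\lambda},\qquad k:=\frac zM,\qquad\sigma:=\frac1{\cosh z}.
\]
Let $\phi$ be the odd function with $\phi'(s)=\sigma\cosh(k\min\{|s|,M\})$. Then $\sigma\le\phi'\le1$, and $\phi'(s)=1$ for $|s|\ge M$. Let $\chi$ be the odd function with $\chi'=(\phi')^2-\sigma^2$.

For $s\ge0$ we have $\chi'(s)=v(s)^2$, where
\[
v(s):=\sigma\sinh(k\min\{s,M\})=k\phi(\min\{s,M\}).
\]
Since $0\le v\le\phi'\le1$ and $v\le k\phi$, we get $0\le\chi'\le\min\{k\phi\phi',\phi'\}$ on $[0,\infty)$. Integrating and using oddness,
\begin{equation}\label{eq:chi}
|\chi|\le\min\{k\phi^2/2,\ |\phi|\}\qquad\text{on }\mathbb R.
\end{equation}

The map $t\mapsto\pi(\phi(g+t))$ is continuous and tends to $\pm\infty$ as $t\to\pm\infty$. We may therefore choose the additive constant in $g$ so that $\pi(\phi(g))=0$. Put $W:=\int(\phi')^2J\le V_1<\infty$. Lemma~\ref{lem:chain} and the definition of $\lambda$ give
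\[
\lambda\|\phi(g)\|_2^2\le W,\qquad W=\sigma^2V_1+\ip f{\chi(g)} .
\]
Let $r:=(|f|-b)_+$, so that $|f|\le b+r$. By \eqref{eq:chi} and the identity $bk/2=\lambda z/(1+z)$,
\[
W\le\sigma^2V_1+\frac{bk}2\|\phi(g)\|_2^2+\|r\|_2\|\phi(g)\|_2\le\sigma^2V_1+\frac z{1+z}W+\|r\|_2\sqrt{W/\lambda}.
\]
Rearranging,
\[
W\le(1+z)\sigma^2V_1+(1+z)\|r\|_2\sqrt{W/\lambda}\le(1+z)\sigma^2V_1+\frac W2+\frac{(1+z)^2\|r\|_2^2}{2\lambda}.
\]
Hence $W\le2(1+z)\sigma^2V_1+(1+z)^2\|r\|_2^2/\lambda$.

Now $\int_{|s|>M}J\le W$ and $r^2\le(f^2-b^2)_+$. Lemma~\ref{lem:trunc} thus gives
\[
V_1\le\frac{V_2}\omega+2(1+z)\sigma^2V_1+\frac{(1+z)^2}\lambda\left\{\pi\big((f^2-b^2)_+\big)+\frac\eta\lambda b^2\right\}.
\]
Take the infimum over $b$ and apply Lemma~\ref{lem:T}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:asym} and~\ref{thm:main}]
If $\theta=0$, let $z\to\infty$ in Lemma~\ref{lem:key}. Otherwise, take $z=\frac12\log(1+1/(2\theta))$, so that $\cosh^{-2}z\le4e^{-2z}\le8\theta$. Since $1\le2V_1$, the lemma gives
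\[
V_1-\frac{V_2}\omega\le\big\{16(1+z)+2(1+z)^2\big\}\theta V_1\le2(5+z)^2\theta V_1=\Phi(\theta)V_1 .
\]
This proves Theorem~\ref{thm:main}, and \eqref{eq:order} follows when $\theta_n\to0$. In case (i), $\theta_n\to0$ by \eqref{eq:defect} and the monotonicity of $T_f$. In case (ii), use $T_f(t)\le tb^2+\pi(f^2\ind_{|f|>b})$, and let $n\to\infty$ and then $b\to\infty$. In case (iii), use the last claim of Lemma~\ref{lem:T}.
\end{proof}

The next proof adapts to Markov kernels the level-set method for elliptic equations \citep[see][]{cm}. It also uses the link between weak Poincar\'e inequalities and capacities described by \citet{bcr}.

\begin{proof}[Proof of Theorem~\ref{thm:wpi}]
Take $\epsilon>0$ and choose $g$ with median $0$. Let $s^*\in[0,\infty]$ be its essential supremum. For $0\le s<s^*$,
\[
J(s)\ge\epsilon\,\Cov_\pi(g,\ind_{g>s})=\epsilon\iint(g(\bx)-g(\by))\ind_{g(\bx)>s\ge g(\by)}\,\pi(\dd\bx)\pi(\dd\by)\ge\frac\epsilon2\pi\big((g-s)_+\big)>0 .
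\]
So $R(s):=\int_0^s\dd t/J(t)$ is increasing and locally Lipschitz on $[0,s^*)$. Also, $J(s)=0$ for $s\ge s^*$.

Fix $s\in(0,s^*)$ and let $h:=R(\min\{g_+,s\})/R(s)$, which takes values in $[0,1]$. Lemma~\ref{lem:chain} gives $\D_1(h)\le\D(h)\le1/R(s)$. Moreover,
\[
\Var_\pi(h)\ge\pi(h=0)\,\pi(h=1)\ge\pi(g>s)/2.
\]
By \eqref{eq:wpi}, $\pi(g>s)\le m(1/R(s))$, and therefore
\begin{equation}\label{eq:JF}
J(s)\le F(1/R(s)).
\end{equation}

Set $M:=\int_0^{1/\eta}F(1/r)\,\dd r=\int_\eta^\infty F(u)u^{-2}\,\dd u$, which is finite because $F\le1$. Since $JR'=1$ almost everywhere on $(0,s^*)$, \eqref{eq:JF} gives
\[
s=\int_0^sJR'\le\int_0^{R(s)}F(1/r)\,\dd r.
\]
Hence $R(s)>1/\eta$ whenever $M<s<s^*$. It follows that
\[
\int_M^\infty J=\int_{\{M<s<s^*\}}J^2R'\le\int_{1/\eta}^\infty F(1/r)^2\,\dd r=\int_0^\eta\frac{F(u)^2}{u^2}\,\dd u .
\]
We have $\ip{-f}{\ind_{-g>s}}=J(-s)$ for almost all $s$. The same argument applied to $(-f,-g)$ thus gives the same bound for $\int_{-\infty}^{-M}J$. Lemma~\ref{lem:trunc} now yields \eqref{eq:wpibound} with $V$ in place of $V_1$, and we let $\epsilon\downarrow0$.

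If $\beta(s)=(\ell s)^{-\alpha}$, the choice $\ell s=(\ell/u)^{1/(1+\alpha)}$ gives $m(u)\le4(u/\ell)^{\alpha/(1+\alpha)}$. H\"older's inequality then gives $F(u)\le4\|f\|_p(u/\ell)^\zeta$. Integrating proves \eqref{eq:poly}.
\end{proof}

In the next two proofs, a reversible kernel on a finite space is specified by its \emph{conductances} $\pi(\bx)P(\bx,\by)$, $\bx\ne\by$. Any symmetric non-negative choice is allowed, provided the conductances at each $\bx$ sum to at most $\pi(\bx)$. The Dirichlet form is the sum, over unordered pairs, of the conductance times the squared increment.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Theorem~\ref{thm:asym}(i) and the monotonicity of $T_f$ show that (a) implies (b). Clearly (b) implies (c). To prove that (c) implies (a), we drop the index $n$, write $\omega=\overline\omega$ and put $\Theta:=\ell^{-1}T_\mu(\varepsilon/\ell)$. It suffices to construct an example that meets the requirements of (c) and has
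\begin{equation}\label{eq:lower}
\omega V_1/V_2\ge1+10^{-6}\omega^2\min\{\Theta,1\}.
\end{equation}

\emph{Construction.} Let $S$ be the support of $\mu$. By Lemma~\ref{lem:T}, there is $a:S\to[0,1]$ with $\sum_za(z)\mu(z)\le\varepsilon/\ell$ and $\sum_zz^2a(z)\mu(z)=\ell\Theta$. Put
\[
s:=\frac{32\ell}\omega\le\frac14,\qquad m(z):=\frac\omega{96}a(z)\mu(z),\qquad\mu_0(z):=\mu(z)-(1+3s)m(z)\ge\frac{\mu(z)}2 .
\]
On $S\times\{0,\dots,4\}$, define
\[
\pi(z,0):=\mu_0(z),\qquad\pi(z,1):=m(z),\qquad\pi(z,j):=s\,m(z)\quad(j=2,3,4),
\]
and discard the states of mass zero. The function $f(z,j):=z$ has law $\mu$.

Define a kernel $P_0$ as follows. Join $(z,0)$ and $(z',0)$ with conductance $\mu_0(z)\mu_0(z')/(2\mu_0(S))$. For each $z$ with $m(z)>0$, join $(z,0),\dots,(z,4)$ in a cycle, with conductance $sm(z)/4$ on each edge. With $\bar h:=\sum_z\mu_0(z)h(z,0)/\mu_0(S)$ and indices modulo $5$, the Dirichlet form is
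\[
\D_0(h)=\frac12\sum_z\mu_0(z)(h(z,0)-\bar h)^2+\frac s4\sum_zm(z)\sum_{j=0}^4(h(z,j+1)-h(z,j))^2 .
\]
Let $P_1:=\omega P_0+(1-\omega)I$. Obtain $P_2$ from $P_0$ by doubling each conductance between $(z,3)$ and $(z,4)$. The conductances at any state sum to at most $3/4$ of its mass, so these kernels are well defined, irreducible and aperiodic.

Let $\tX:=\{(z,j):j\ne3\}$. Then $P_1=\omega P_2$ off the diagonal of $\tX^2$. For both kernels the interior is $\{(z,j):j\le1\}$, and its complement has mass $3s\sum_zm(z)\le\varepsilon$.

\emph{Spectral gaps.} Let $\mathcal I$ be either $\{0,\dots,4\}$ or $\{0,1,2,4\}$. Let $H_z$ be the sum of the squared increments of $h(z,\cdot)$ over the edges of the cycle with both ends in $\mathcal I$. Each $j\in\mathcal I$ is joined to $0$ by at most two such edges, so $(h(z,j)-h(z,0))^2\le2H_z$. Thus
\begin{align*}
\sum_{j\in\mathcal I}\pi(z,j)(h(z,j)-\bar h)^2&\le2\mu(z)(h(z,0)-\bar h)^2+4(1+3s)m(z)H_z\\
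&\le\frac{32}s\left\{\frac12\mu_0(z)(h(z,0)-\bar h)^2+\frac s4m(z)H_z\right\}.
\end{align*}
Sum over $z$, and divide by $\pi(\tX)$ for the second choice of $\mathcal I$. This shows that $P_0$ and its restriction to $\tX$ have gaps at least $s/32=\ell/\omega$. Passing to $P_1$ multiplies both gaps by $\omega$, and passing to $P_2$ does not decrease them. Hence $\underline\lambda\ge\ell$.

\emph{Asymptotic variances.} In \eqref{eq:V}, use as variables $h(z,0)$ and the vectors $u_z:=(h(z,j)-h(z,0))_{j=1}^4$. Put $v:=(1,s,s,s)^\top$. Let $L_0$ be the $4\times4$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Then
\begin{align*}
2\ip fh-\D_0(h)={}&\sum_z\Big\{2z\mu(z)(h(z,0)-\bar h)-\frac{\mu_0(z)}2(h(z,0)-\bar h)^2\Big\}\\
&+\sum_zm(z)\Big\{2z\,v^\top u_z-\frac s4u_z^\top L_0u_z\Big\}.
\end{align*}
The same formula holds for $P_2$ with $L_2:=L_0+ee^\top$, where $e:=(0,0,1,-1)^\top$. The two sums can be maximized separately. The supremum $B$ of the first satisfies $0\le B\le2\sum_zz^2\mu(z)^2/\mu_0(z)\le4$. Since $\D_1=\omega\D_0$, we obtain
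\[
\omega V_1=B+y\,v^\top L_0^{-1}v,\qquad V_2=B+y\,v^\top L_2^{-1}v,\qquad y:=\frac4s\sum_zz^2m(z)=\frac{\omega^2\Theta}{768}.
\]
We have $(L_0^{-1})_{ij}=i(5-j)/5$ for $i\le j$. Consequently,
\[
v^\top L_0^{-1}v=\frac{4+12s+34s^2}5\le2,\qquad e^\top L_0^{-1}v=\frac{1+4s}5,\qquad e^\top L_0^{-1}e=\frac45 .
\]
The Sherman--Morrison formula gives $v^\top L_0^{-1}v-v^\top L_2^{-1}v=(1+4s)^2/45\ge1/45$. Therefore
\[
\frac{\omega V_1}{V_2}-1\ge\frac{y}{45(4+2y)}\ge\frac{\min\{y,1\}}{270},
\]
which implies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Theorem~\ref{thm:main} gives $\Phi^*\le\Phi$, so only the lower bound needs proof. Fix $q\in(0,1)$. Let $N$ be the largest integer with $q^N/N^2\ge t$, so that $N\sim\log t/\log q$. All limits below are taken as $t\downarrow0$ with $q$ fixed.

\emph{The first kernel.} The states are $(\sigma,j)$ with $\sigma\in\{-1,+1\}$ and $0\le j\le N$. Put
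\[
\pi(\sigma,j):=\frac{q^j}N\quad(j\ge1),\qquad\pi(\sigma,0):=\frac{1-\tau}2,\qquad\tau:=\frac2N\sum_{j=1}^Nq^j\to0,
\]
and $f(\sigma,j):=\sigma$. For $P_1$, join $(\sigma,j-1)$ and $(\sigma,j)$ with conductance $q^j/(4N)$. Join $(-1,0)$ and $(+1,0)$ with conductance $C_0:=(1-\tau)/2-q/(4N)\to1/2$. The resulting graph is a path.

Up to an additive constant, any function can be written as $h=af+u$, with $a\in\mathbb R$ and $u(\pm1,0)=0$. Then
\[
\Var_\pi(h)\le a^2+2|a|\sqrt\tau\|u\|_2+\|u\|_2^2\le(1+\sqrt\tau)(a^2+\|u\|_2^2).
\]
Let $\nabla u(\sigma,j):=u(\sigma,j)-u(\sigma,j-1)$ for $j\ge1$, and $\nabla u(\sigma,0):=0$. We have $\D_1(h)=4C_0a^2+\|\nabla u\|_2^2/4$. The triangle inequality gives $\|u\|_2\le\|\nabla u\|_2+\sqrt q\|u\|_2$. Hence, for small $t$,
\begin{equation}\label{eq:pathgap}
\lambda\ge\frac{(1-\sqrt q)^2}{4(1+\sqrt\tau)} .
\end{equation}

\emph{The second kernel.} Obtain $P_2$ by adding an edge of conductance $t\lambda^2$ between the two ends of the path. This is allowed for $N\ge8$, since $t\lambda^2\le4q^N/N^2\le\pi(\pm1,N)/2$. With $\omega=1$, we have $\eta=t\lambda^2$. As $T_f(r)=\min\{r,1\}$, we get $\theta=t$ for small $t$.

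\emph{Asymptotic variances.} Let $g$ solve $(I-P_1)g=f$. Orient the path from $(-1,N)$ to $(+1,N)$. By \eqref{eq:poisson}, the increment of $g$ along an edge, multiplied by its conductance, equals the sum of $\pi(\bx)f(\bx)$ over the states $\bx$ beyond that edge. The increment is thus $1/(2C_0)$ on the central edge, and $4(1-q^{N-j+1})/(1-q)$ between levels $j-1$ and $j$. It follows that
\[
V_1=\D_1(g)=\frac1{4C_0}+O(1/N)\to\frac12,\qquad\Gamma:=g(+1,N)-g(-1,N)\sim\frac{8N}{1-q}.
\]
The Sherman--Morrison formula gives $V_1-V_2=\eta\Gamma^2/(1+\eta R)$. Here $R$ is the effective resistance between the ends, that is, the sum of the inverse conductances along the path. Since $R=O(Nq^{-N})$, we have $\eta R=O(1/N)$. Together with \eqref{eq:pathgap}, this yields
\[
\liminf_{t\downarrow0}\frac{\Phi^*(t)}{t\log^2(1/t)}\ge2\cdot\frac{(1-\sqrt q)^4}{16}\cdot\frac{64}{(1-q)^2\log^2q}=\frac{8(1-\sqrt q)^2}{(1+\sqrt q)^2\log^2q}.
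\]
The right-hand side tends to $1/2$ as $q\uparrow1$.
\end{proof}

In the remaining proofs, $\bx^{(i)}$ denotes $\bx$ with spin $i$ reversed.

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let
\[
D(\bx):=c_{+1}(\bx)-c_{-1}(\bx)=-\sum_ix_i\,w(\bx,\bx^{(i)}).
\]
Reversing spin $k$ changes term $k$ by at most $2w_1$. It changes at most $\Delta$ other terms, each by at most $w_1$. So $D$ changes by at most $L:=(\Delta+2)w_1$.

Let $t\ge0$. We use the symmetry of $\pi(\bx)w(\bx,\by)$ and the inequality $|e^a-e^b|\le|a-b|(e^a+e^b)/2$:
\[
\pi(De^{tD})=\sum_\bx\sum_{\by\in\N_{+1}(\bx)}\pi(\bx)w(\bx,\by)\big(e^{tD(\bx)}-e^{tD(\by)}\big)\le\frac{tL}2\pi(c\,e^{tD})\le\frac{tLnw_1}2\pi(e^{tD}).
\]
Integrating gives $\log\pi(e^{tD})\le t^2Lnw_1/4$. The same bound holds for $-D$. Markov's inequality with $t=2r/(Lnw_1)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
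For states $\bx,\by$ and $0\le k\le n$, let
\[
\bz_k:=(y_1,\dots,y_k,x_{k+1},\dots,x_n),\qquad\bz_k':=(x_1,\dots,x_k,y_{k+1},\dots,y_n).
\]
For each $k$, the map $(\bx,\by)\mapsto(\bz_k,\bz_k')$ is a bijection, and
\[
\log\frac{\pi(\bx)\pi(\by)}{\pi(\bz_k)\pi(\bz_k')}=\sum_{i\le k<j}\kappa_{ij}(x_i-y_i)(x_j-y_j)\le4\xi .
\]
The state $\bz_k$ is either $\bz_{k-1}$ or $\bz_{k-1}^{(k)}$. By the Cauchy--Schwarz inequality,
\[
\Var_\pi(h)\le\frac n2\sum_{k=1}^n\sum_{\bx,\by}\pi(\bx)\pi(\by)\big(h(\bz_k)-h(\bz_{k-1})\big)^2\le\frac n2e^{4\xi}\sum_{k=1}^n\sum_\bz\pi(\bz)\big(h(\bz^{(k)})-h(\bz)\big)^2 .
\]
Since $P_\rev(\bz,\bz^{(k)})\ge w_0/(2nw_1)$, the last double sum is at most $(4nw_1/w_0)\D_\rev(h)$, where $\D_\rev$ is the Dirichlet form of $P_\rev$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
We first check that $\vara(f,P_\lift)\le\vara(f,P_\rev)$. This comparison is due to \citet{al}. We include a direct argument because the lifted chain is periodic.

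The chain is irreducible. From any state it can follow its direction to a constant configuration and turn around, and every state lies on a monotone path between the two constant configurations. So $(I-P_\lift)g=f$ has a solution. The usual martingale decomposition gives
\[
\vara(f,P_\lift)=\|g\|_2^2-\|P_\lift g\|_2^2=2\ip fg-1,
\]
with norms and inner product taken on the extended space. Put $\bar g(\bx):=(g(\bx,-1)+g(\bx,+1))/2$. For $\by\in\N_{+1}(\bx)$, the moves $(\bx,+1)\to(\by,+1)$ and $(\by,-1)\to(\bx,-1)$ both have stationary probability $\pi(\bx)K_{+1}(\bx,\by)/2$. Discarding the changes of direction and using convexity,
\[
\ip fg=\ip g{(I-P_\lift)g}\ge\frac14\sum_\bx\sum_{\by\in\N_{+1}(\bx)}\pi(\bx)K_{+1}(\bx,\by)\sum_{\nu=\pm1}\big(g(\bx,\nu)-g(\by,\nu)\big)^2\ge\D_\rev(\bar g).
\]
As $\ip fg=\ip f{\bar g}$, we get $\ip fg\le2\ip f{\bar g}-\D_\rev(\bar g)$. The comparison follows from \eqref{eq:V}.

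We now apply Theorem~\ref{thm:main} with $P_1=P_\rev$ and $P_2=P_\MH$. For $u>0$, let
\[
\tX:=\{\bx:|c_{+1}(\bx)-c_{-1}(\bx)|\le unw_0\}.
\]
Since $c\ge nw_0$, we have $2c_\nu\le(1+u)c$ on $\tX$ for both values of $\nu$. By \eqref{eq:kernels}, $P_\rev\ge\omega P_\MH$ off the diagonal of $\tX^2$, with $\omega:=1/(1+u)$. Proposition~\ref{prop:conc} and \eqref{eq:defect} give
\[
\eta\le2\exp\left(-\frac{w_0^2\,u^2n}{(\Delta+2)w_1^2}\right).
\]
Put $\Lambda:=\xi+\log n+\log\|f\|_p$, and note that $\Lambda\ge\log n\ge\log2$. By Lemma~\ref{lem:T} and Proposition~\ref{prop:gap},
\[
\theta\le\|f\|_p^2\,\eta^{1-2/p}\lambda^{-(2-2/p)}\le\exp(C_1\Lambda-C_2u^2n),
\]
where $C_1,C_2>0$ depend only on $A$, $\Delta$, $G$ and $p$.

The ratio $\Phi(t)/\sqrt t$ is bounded on $(0,1]$. There is thus an absolute constant $C_3>0$ with $\Phi(n^{-C_3})\le1/n$ for all $n\ge2$. Choose $u$ such that $C_2u^2n=(C_1+C_3)\Lambda$. Then $\theta\le n^{-C_3}$, and Theorem~\ref{thm:main} yields
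\[
\frac{\vara(f,P_\rev)+1}{\vara(f,P_\MH)+1}\le\frac{1+u}{1-1/n}\le1+2u+\frac2n\le1+C\sqrt{\frac\Lambda n}.\qedhere
\]
\end{proof}

\end{document}
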